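\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\ga}{\gamma}

\begin{document}

\title[Endpoint Enflo inequality on discrete cube]{Failure of the endpoint Enflo inequality on discrete cube in a UMD space of type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a Banach space of Rademacher type $s\in(1,2]$. For $0\le a<1/s$, functions $f:\{-1,1\}^n\to X$ satisfy $\|\Delta^a f\|_{L^s(X)}^s\le C\sum_i\|D_if\|_{L^s(X)}^s$ with $C$ independent of $n$. The case $a=0$ is Enflo's inequality. For $s=2$ the endpoint $a=1/2$ is a weak form of the Riesz estimate from below conjectured by Ivanisvili and Volberg, and its Gaussian analog holds in every UMD space of type $2$. We show that on the cube it can fail, even for Lipschitz functions. For $1<s\le2\le q<\infty$, $s<q$, we construct a UMD space of type $s$ and co-type $q$ in which the constant at $a=1/s$, in the corresponding inequality of norms, is at least $c(\log n/\log\log n)^{1/s-1/q}$. In every such space it is at most $C(\log n)^{1/s-1/q}$. For $s=2$ the example cannot be a lattice: a Banach lattice of functions satisfies the endpoint inequality if and only if it is UMD and has type $2$.
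\end{abstract}

\subjclass[2020]{46B09; 46B07; 42B20; 60E15}
\keywords{Rademacher type; Enflo type; Riesz transform; UMD spaces; Hamming cube}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Om_n=\{-1,1\}^n$ carry the uniform probability measure, and let $\eps^i$ be the point $\eps$ with its $i$-th coordinate flipped. For a function $f$ on $\Om_n$ with values in a real Banach space $X$ put
$$
D_if(\eps):=\frac{f(\eps)-f(\eps^i)}2,\qquad \Delta:=\sum_{i=1}^nD_i,\qquad P_t:=e^{-t\Delta}.
$$
Our Laplacian is non-negative. For real $a$, the operator $\Delta^a$ kills constants and multiplies $\prod_{i\in S}\eps_i$ by $|S|^a$. We call $g$ \emph{odd in $\eps_i$} if $D_ig=g$. The letters $\delta_1,\delta_2,\dots$ denote independent Rademacher variables, and $s'=s/(s-1)$. Constants $C,c>0$ never depend on $n$.

Ivanisvili, van Handel and Volberg \cite{IVHV} solved Enflo's problem. In particular, in every space of type $2$ the sum $\sum_i\|D_if\|_{L^2(X)}^2$ controls $\|f-\bE f\|_{L^2(X)}^2$. In a Hilbert space this sum controls more, since it equals $\|\Delta^{1/2}f\|_{L^2(X)}^2$. Ivanisvili and Volberg \cite{IV} asked in which Banach spaces the gradient controls $\Delta^{1/2}f$. We show that UMD and type $2$ together do not guarantee this, even if the gradient is measured by $\sqrt n\max_{i,\eps}\|D_if(\eps)\|$.

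\section{Formula}
\label{formula}

Let $\xi(t)\in\Om_n$ have independent coordinates with $\bE\xi_i(t)=e^{-t}$. Lemma 2.1 of \cite{IVHV} states that
\begin{equation}
\label{main-f}
P_th(\eps)=\bE_\xi\, h(\eps\xi(t)),\qquad
P_tD_ih(\eps)=\bE_\xi\Big[\frac{\xi_i(t)-e^{-t}}{2\sinh t}\,h(\eps\xi(t))\Big].
\end{equation}
We recall what this gives when $X$ has type $s\in(1,2]$. The variables $\xi_i(t)-e^{-t}$ are independent and centered, and their $s$-th absolute moments are at most $2(1-e^{-2t})$. The point $\eps\xi(t)$ is uniform and independent of $\xi(t)$. So Jensen's inequality, symmetrization and type $s$ imply
\begin{equation}
\label{one-scale}
\Big\|P_t\sum_iD_ih_i\Big\|_{L^s(X)}\le \frac{Ce^{-t}}{(1-e^{-2t})^{1/s'}}\Big(\sum_i\|h_i\|_{L^s(X)}^s\Big)^{1/s}.
\end{equation}
The factor on the right is at most $Ct^{-1/s'}$. Take $h_i=D_if$ and integrate \eqref{one-scale} against $t^{-a}dt$. The result is
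\begin{equation}
\label{sub}
\|\Delta^af\|_{L^s(X)}\le C_a\Big(\sum_i\|D_if\|_{L^s(X)}^s\Big)^{1/s},\qquad 0\le a<1/s .
\end{equation}
For $a>1/s$ the scalar function $\eps_1\cdots\eps_n$ violates this. Only $a=1/s$ is in question.

\section{Endpoint Enflo inequality and Riesz estimate from below}
\label{results}

By the \emph{endpoint Enflo inequality} we mean
\begin{equation}
\label{E}
\|\Delta^{1/s}f\|_{L^s(X)}\le C\Big(\sum_{i=1}^n\|D_if\|_{L^s(X)}^s\Big)^{1/s}.
\end{equation}
The most interesting case is $s=2$. If $X$ has type $2$, then \eqref{E} follows from the case $p=2$ of the Riesz estimate from below,
\begin{equation}
\label{R}
\|\Delta^{1/2}f\|_{L^p(X)}\le C\Big(\bE_\delta\Big\|\sum_{i=1}^n\delta_iD_if\Big\|_{L^p(X)}^p\Big)^{1/p}.
\end{equation}
Ivanisvili and Volberg conjectured \eqref{R} for $1<p<\infty$ and all spaces of finite co-type, see Remark 6.2 and Section 8.2 of \cite{IV}.

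We will see that \eqref{E} with $s=2$ forces $X$ to be UMD and of type $2$. In Gauss space these two conditions suffice, by Pisier's theorem \cite{P}. Our main result is that on the cube they do not.

\begin{thm}
\label{main}
Let $1<s\le2\le q<\infty$ and $s<q$. There is a UMD space $X$ of type $s$ and co-type $q$ with the following property. For every sufficiently large $n$ there is $f:\Om_n\to X$ such that, for all $\eps$ and $i$,
$$
\|D_if(\eps)\|\le1,\qquad
\|\Delta^{1/s}f(\eps)\|\ge c\,n^{1/s}\Big(\frac{\log n}{\log\log n}\Big)^{\frac1s-\frac1q}.
$$
Moreover, $X$ is a quotient of a UMD Banach lattice.
\end{thm}

The power of the logarithm cannot be increased.

\begin{thm}
\label{upper}
Let $X$ be a UMD space of type $s\in(1,2]$ and co-type $q<\infty$. Then for $n\ge2$ and all $f:\Om_n\to X$,
$$
\|\Delta^{1/s}f\|_{L^s(X)}\le C(\log n)^{\frac1s-\frac1q}\Big(\sum_i\|D_if\|_{L^s(X)}^s\Big)^{1/s}.
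$$
\end{thm}

Thus \eqref{E} holds in all UMD spaces of type $s$ and co-type $q$ if and only if $s=q=2$. The failure persists very close to Hilbert space.

\begin{cor}
\label{cor}
For every $\sigma>0$ there is a Banach space $X$, of co-type $q$ for all $q>2$, whose UMD constant in $L^2$ and type $2$ constant are at most $1+\sigma$, and for which the following hold.
\begin{enumerate}
\item[(a)] The inequality $\|\Delta^{1/2}f\|_{L^1(X)}\le C\sqrt n\max_{i,\eps}\|D_if(\eps)\|$ fails. Hence \eqref{R} fails for every $1\le p<\infty$.
\item[(b)] In the UMD space $X^*$, which has co-type $2$, the estimate from above $\sum_i\|D_ih\|^2_{L^2(X^*)}\le C\|\Delta^{1/2}h\|^2_{L^2(X^*)}$ fails.
\end{enumerate}
\end{cor}

The last theorem explains why, for $s=2$, we must pass from a lattice to its quotient.

\begin{thm}
\label{lattice}
\begin{enumerate}
\item[(a)] If a Banach space satisfies \eqref{E} with $s=2$, then it is UMD and has type $2$.
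\item[(b)] Let $X$ be a UMD Banach lattice of functions, $1<s\le2$, $1<p<\infty$. Then
$$
\|\Delta^{1/s}f\|_{L^p(X)}\le C\Big\|\Big(\sum_i|D_if|^s\Big)^{1/s}\Big\|_{L^p(X)}.
$$
In particular, \eqref{E} holds if $X$ is also $s$-convex.
\end{enumerate}
\end{thm}

A lattice of type $2$ is $2$-convex \cite[Section 1.f]{LT}. So for lattices of functions the conditions in (a) are necessary and sufficient.

\subsection{Comparison with earlier work}

Enflo's inequality was proved for UMD spaces by Naor and Schechtman \cite{NS}, and in general in \cite{IVHV}. The scalar case of \eqref{R} is due to Lust-Piquard \cite{LP}, see also \cite{ELP, DIPV}. The case $X=L^q$, $2\le q\le p$, is Theorem 6.1 of \cite{IV}. Naor \cite{N} raised the problem of describing the spaces in which discrete Riesz transforms have dimension independent bounds. Chen and Dai \cite{CD}, following Volberg, studied the square gradient version of the estimate from below. They showed that type $2$ is the right condition on each fixed homogeneous Walsh chaos.

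For the scalar estimate from above with $1<p<2$, the endpoint exponent missed by \eqref{main-f} was recently reached in \cite{JLZZ, XZ}. Theorem \ref{main} shows that the endpoint missed in \eqref{sub} cannot be reached, even in UMD spaces.

Several ingredients below are borrowed. The passage from a translation invariant norm to a vector valued function is Talagrand's device \cite{T}, used in Section 7 of \cite{IV}. Our test function is built from averages of Lamberton's function \cite{LP}. Assigning an edge to one of its ends is implicit in Lust-Piquard's inequality for $p<2$ and in the one-sided gradient of \cite{T}. The splitting into large and small jumps goes back to Davis \cite{Da}. The space $\ell^2(\ell^q)$, which enters our norm, was used as a counterexample for stochastic convolutions in \cite{NVW}.

\subsection{Plan}

Section \ref{positive} contains the proofs of Theorems \ref{upper} and \ref{lattice}. Section \ref{cex}, which does not depend on it, contains the proofs of Theorem \ref{main} and Corollary \ref{cor}.

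Write $\beta_p(E)$ for the UMD constant of $E$ in $L^p$. We use the following facts from \cite[Chapter 4]{HNVW}, valid for $1<p,\rho<\infty$.
\begin{enumerate}
\item[(U1)] It is enough to test $\beta_p(E)$ on finite probability spaces. One has $\beta_\rho(L^\rho(E))=\beta_\rho(E)$ and $\beta_p(E)\le C(p/\rho+p'/\rho')\beta_\rho(E)$ with an absolute $C$.
\item[(U2)] The Rademacher projection has norm at most $\beta_2(E)$ on $L^2(E)$.
\item[(U3)] (Bourgain's version of Stein's inequality.) Conditional expectations $\mathcal E_k$ with respect to a monotone family of $\sigma$-algebras satisfy
$$
\bE_\delta\Big\|\sum_k\delta_k\mathcal E_kV_k\Big\|^p_{L^p(E)}\le\beta_p(E)^p\,\bE_\delta\Big\|\sum_k\delta_kV_k\Big\|^p_{L^p(E)}.
$$
\end{enumerate}

\section{Corollaries from the formula in UMD spaces}
\label{positive}

\subsection{Splitting into scales}

Let $X$ be UMD and $1<p<\infty$. We use the classical martingale dilation of $P_t$, see \cite{St}. Let $(x_t)_{t\ge0}$ be the stationary Markov chain on $\Om_n$ with semigroup $P_t$, and write $x_t=x_0\xi(t)$. The whole process $\xi$ is independent of $x_0$. For fixed $t$, the vector $\xi(t)$ is also independent of $(x_\tau)_{\tau\ge t}$. Let $\bE_t$ be the conditional expectation given $(x_\tau)_{\tau\ge t}$. By \eqref{main-f},
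\begin{equation}
\label{dil}
\bE\big[\bE_th(x_0)\,\big|\,x_0\big]=P_{2t}h(x_0),\qquad
\bE\Big[\bE_t\Big(\frac{\xi_i(t)-e^{-t}}{2\sinh t}h(x_0)\Big)\Big|\,x_0\Big]=P_{2t}D_ih(x_0).
\end{equation}
Put $Q_t=P_t-P_{2t}$ and $t_k=2^ku$, where $k\in\mathbf Z$, $u\in[1,2]$. By the first identity, $\sum_k\pm Q_{t_k}$ is a conditional expectation of a martingale transform. Hence, for all signs,
\begin{equation}
\label{LP}
\Big\|\sum_k\pm Q_{t_k}g\Big\|_{L^p(X)}\le C\|g\|_{L^p(X)}.
\end{equation}

Let $g_i=D_if$. By scaling, $\lambda^{-1/s'}=c_s\int_0^\infty t^{1/s'}(e^{-t\lambda}-e^{-2t\lambda})^2e^{-2t\lambda}\frac{dt}t$ for $\lambda>0$. Therefore
$$
\Delta^{1/s}f=\Delta^{-1/s'}\sum_ig_i=c_s\int_1^2\sum_kQ_{t_k}U_k\,\frac{du}u,\qquad
U_k:=t_k^{1/s'}P_{2t_k}\sum_iQ_{t_k}g_i .
$$
For fixed $n$ all series here converge absolutely. Since $\sum_kQ_{t_k}U_k=\bE_\delta(\sum_k\delta_kQ_{t_k})(\sum_l\delta_lU_l)$, inequality \eqref{LP} gives
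\begin{equation}
\label{split}
\|\Delta^{1/s}f\|_{L^p(X)}\le C\sup_{u}\bE_\delta\Big\|\sum_k\delta_kU_k\Big\|_{L^p(X)}.
\end{equation}

\subsection{Proof of Theorem \ref{upper}}

All norms here are in $L^s(X)$, a space of type $s$ and co-type $q$. The function $Q_{t_k}g_i$ is odd in $\eps_i$. By \eqref{split}, type $s$ and \eqref{one-scale},
$$
\|\Delta^{1/s}f\|^s\le C\sup_u\sum_i\sum_k\|Q_{t_k}g_i\|^s .
$$
Co-type $q$ and \eqref{LP} give $\sum_k\|Q_{t_k}g_i\|^q\le C\|g_i\|^q$. By H\"older's inequality, the indices with $1/n\le t_k\le1$ contribute at most $C(\log n)^{1-s/q}\|g_i\|^s$ to the inner sum. The other indices contribute at most $C\|g_i\|^s$. Indeed, $\|Q_tg_i\|\le tn\|g_i\|$ because $\|\Delta\|\le n$, and $\|Q_tg_i\|\le2e^{-t}\|g_i\|$ because $g_i$ is odd in $\eps_i$. \qed

\subsection{Banach lattices. Proof of Theorem \ref{lattice} (b)}

We regard $X$-valued functions as scalar functions of two variables, and all definitions are pointwise. Fix $k$ and write
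$$
t=t_k,\qquad h_i=Q_tg_i,\qquad G=G_k=\Big(\sum_i|h_i|^s\Big)^{1/s},\qquad G^i(\eps)=G(\eps^i).
$$
Put
$$
h_i'=h_i\mathbf 1_{\{|h_i|>t^{1/s}\max(G,G^i)\}},\qquad
h_i''=(h_i-h_i')\big(\mathbf 1_{\{G>G^i\}}+\mathbf 1_{\{G\ge G^i\}}\big).
$$
The function $h_i-h_i'$ is odd in $\eps_i$, and the values of the last bracket at $\eps$ and $\eps^i$ add up to $2$. Hence $h_i=h_i'+D_ih_i''$. From the definitions,
$$
\sum_i|h_i'|\le t^{-1/s'}G,\qquad |h_i''|\le2t^{1/s}G,\qquad \sum_i|h_i''|^2\le4t^{2/s-1}G^2 .
$$
By \eqref{dil} we have $U_k(x_0)=\bE[\bE_{t}V_k\,|\,x_0]$, where
$$
V_k=t^{1/s'}\sum_i\Big(h_i'(x_0)+\frac{\xi_i(t)-e^{-t}}{2\sinh t}\,h_i''(x_0)\Big).
$$
Fix $x_0$. The sum $\sum_i(\xi_i(t)-e^{-t})h_i''$ has independent centered terms bounded by $4t^{1/s}G$, and its variance is at most $8t^{2/s}G^2$. Bernstein's inequality gives $(\bE_\xi|V_k|^m)^{1/m}\le C_mG_k(x_0)$ for every $m<\infty$.

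A UMD lattice has finite co-type, so it is $m$-concave for some finite $m\ge\max(p,2)$, see \cite[Section 1.f]{LT}. By concavity and the inequalities of Khintchine and Minkowski,
$$
\Big(\bE_{\delta,\xi}\Big\|\sum_k\delta_kV_k\Big\|_X^m\Big)^{1/m}
\le C\Big\|\Big(\sum_k\big(\bE_\xi|V_k|^m\big)^{2/m}\Big)^{1/2}\Big\|_X
\le C\Big\|\Big(\sum_kG_k(x_0)^2\Big)^{1/2}\Big\|_X .
$$
Together with \eqref{split} and (U3) this bounds $\|\Delta^{1/s}f\|_{L^p(X)}$ by $C\|(\sum_kG_k^2)^{1/2}\|_{L^p(X)}$, with a supremum over $u$. As $s\le2$, the inequalities of Minkowski and Khintchine also give
$$
\Big(\sum_kG_k^2\Big)^{1/2}\le\Big(\sum_i\Big(\sum_k|Q_{t_k}g_i|^2\Big)^{s/2}\Big)^{1/s}
\le C\,\bE_\delta\Big(\sum_i\Big|\sum_k\delta_kQ_{t_k}g_i\Big|^s\Big)^{1/s}.
$$
The lattice $X(\ell^s)$ is UMD by a theorem of Rubio de Francia \cite{RdF}. It remains to apply \eqref{LP} in that space. \qed

\subsection{Necessary conditions. Proof of Theorem \ref{lattice} (a)}

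Linear functions show that $X$ has type $2$. To get UMD, put $S=\sum_j\eps_j$, $\lambda=n^{-1/4}$, and $e_m=e^{\mathrm im\lambda S}$ for $m\in\mathbf Z$. Then
$$
\Delta e_m=\Big(n\sin^2(m\lambda)+\frac{\mathrm i}2S\sin(2m\lambda)\Big)e_m .
$$
So $\|(n^{-1}\lambda^{-2}\Delta-m^2)e_m\|_2\to0$ as $n\to\infty$. Since $(\sqrt x-|m|)^2\le|x-m^2|$, also $\|(n^{-1/2}\lambda^{-1}\Delta^{1/2}-|m|)e_m\|_2\to0$. Moreover, $\bE e_m=\cos^n(m\lambda)\to0$ for $m\ne0$, so $\lambda S$ becomes uniformly distributed modulo $2\pi$.

Apply \eqref{E} to $f=\varphi(\lambda S)$, where $\varphi$ is an $X$-valued trigonometric polynomial. Here $\|D_jf\|=\lambda\|\varphi'(\lambda S)\|+O(\lambda^2)$ uniformly. Divide by $\sqrt n\lambda$ and let $n\to\infty$. We get $\|H\varphi'\|_{L^2(X)}\le C\|\varphi'\|_{L^2(X)}$, where $H$ is the Hilbert transform on the circle. By Bourgain's theorem \cite{B}, boundedness of $H$ implies UMD. \qed

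\section{Counterexample}
\label{cex}

We build a translation invariant norm on real functions on $\Om_n$. Fix $r$ with $s<r<q$. In this section constants depend only on $s,r,q$, and $n$ is large.

\subsection{The norm}

Put
$$
R=(\log n)^\kappa,\quad \kappa=\max\Big(\frac1{s-1},\frac r{s(r-s)}\Big),\qquad
\theta_k=R^{-2k},\qquad p_k=\theta_k^s .
$$
Let $K$ be the largest integer with $np_K\ge1$. Then $p_k\le1/2$ for $k\ge1$, and
\begin{equation}
\label{par}
\frac{c\log n}{\log\log n}\le K\le\log n,\qquad R^{s-1}\ge\log n\ge2,\qquad R^{s(r-s)/r}\ge K .
\end{equation}
For $1\le k\le K$, the symbols $\bP_k,\bE_k$ will now refer to a random set $J\subset\{1,\dots,n\}$ that contains each index independently with probability $p_k$.

Let $\Sigma$ be the set of triples $(k,J,x)$ with $1\le k\le K$, $J\subset\{1,\dots,n\}$ and $x\in\{-1,1\}^J$. If $y:\Sigma\to\bR$, then $y(k,J)$ is a function on the cube $\{-1,1\}^J$. We write $|y(k,J)|_q$ for its $\ell^q$ norm with respect to \emph{counting} measure, so that $|\cdot|_\infty\le|\cdot|_q\le|\cdot|_r$. Define
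$$
\|y\|_W=\Big(\sum_k\bE_k|y(k,J)|_q^s\Big)^{1/s}.
$$

An \emph{array} is a family $z=(z_1,\dots,z_n)$ of functions on $\Sigma$ such that $z_i(k,J)=0$ whenever $i\notin J$. For an array put
$$
b_{ik}=\Big(\bE_k\big[\,|z_i(k,J)|_r^r\,\big|\,i\in J\big]\Big)^{1/r},\qquad
\ga_{ik}=\theta_kb_{ik},\qquad \ga_i=\Big(\sum_k\ga_{ik}^q\Big)^{1/q}.
$$
We write $\ga_{ik}(z)$ when the array has to be named. We need two norms on arrays:
$$
\|z\|_A=\Big(\sum_i\ga_i^s\Big)^{1/s},\qquad
\|z\|_B=\sum_{i,k}p_kb_{ik}=\sum_{i,k}\theta_k^{s-1}\ga_{ik}.
$$
Let $L=L_n$ be the space of functions on $\Sigma$ with the norm
$$
\|y\|_L=\min\Big\{\|w\|_W+\|z\|_A+\|z\|_B:\ y=w+\sum_iz_i\Big\}.
$$
This is a lattice norm, since a decomposition can be multiplied by any function bounded by $1$. Finally, let $Z=Z_n$ be the space of real functions on $\Om_n$ with the quotient norm
$$
\|\Phi\|_Z=\min\{\|y\|_L:\ \pi y=\Phi\},\qquad
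\pi y(\eta):=\sum_k\bE_k\,y(k,J,\eta_J).
$$
Here $\eta_J$ is the restriction of $\eta\in\Om_n$ to $J$. The map $\pi$ is onto, because $J=\{1,\dots,n\}$ has positive probability. The substitution $x\mapsto x\eps_J$ preserves the norms $W,A,B$. Hence the norm of $Z$ is translation invariant.

The spaces $W,A,B$ are subspaces of $L^s(\ell^q)$, $\ell^s(\ell^q(L^r))$ and $\ell^1_{nK}(L^r)$ respectively. So, with uniform constants, all three have co-type $q$, while $W$ and $A$ are UMD and have type $s$. For $B$ we have
\begin{equation}
\label{betaB}
\beta_2(B)\le C\log n .
\end{equation}
Indeed, if $\rho'=\log(nK)$, then $\ell^1_{nK}(L^r)$ is $e$-isomorphic to $\ell^\rho_{nK}(L^r)$. By (U1), the latter space has $\beta_2\le C\beta_\rho(L^r)\le C\rho'$.

The norm $A$ will make each single derivative of our function small, and the norm $B$ keeps point evaluations bounded. But $B$ has neither uniform UMD constant nor uniform type constant. The work is to show that $Z$ inherits neither defect.

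\subsection{The function}

Let $\mathbf 1=(1,\dots,1)$. Put $y_0(k,J,x)=\theta_k^{-1}$ if $x=\mathbf 1_J$, and $y_0(k,J,x)=0$ otherwise. Our function is
$$
\Psi(\eta):=\pi y_0(\eta)=\sum_{k=1}^K\theta_k^{-1}\prod_{i=1}^n\Big(1-\frac{p_k}2+\frac{p_k}2\eta_i\Big).
$$

\begin{lem}
\label{function}
We have $\|D_i\Psi\|_Z\le2K^{1/q}$ for all $i$, and $\|\Delta^{1/s}\Psi\|_Z\ge\frac13(Kn)^{1/s}$.
\end{lem}

\begin{proof}
Fix $i$. Let $z$ be the array whose only non-zero entry is $z_i$, with $z_i(k,J)=D_i[y_0(k,J)]$ for $J\ni i$. Then $\pi z_i=D_i\Psi$. The function $z_i(k,J)$ has two non-zero values, $\pm\frac12\theta_k^{-1}$, so $\ga_{ik}\le1$. Hence $\|z\|_A\le K^{1/q}$ and $\|z\|_B\le\sum_k\theta_k^{s-1}\le1$.

For any $w$, $z$ and $\eta$ we have $|\pi w(\eta)|\le K^{1/s'}\|w\|_W$ and $|\sum_i\pi z_i(\eta)|\le\|z\|_B$. Therefore
\begin{equation}
\label{eval}
|\Phi(\eta)|\le K^{1/s'}\|\Phi\|_Z .
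\end{equation}
Expanding the products, we see that $\Delta^{1/s}\Psi(\mathbf 1)=\sum_k\theta_k^{-1}\bE N_k^{1/s}$, where $N_k$ is binomial with parameters $n$ and $p_k/2$. Its mean $\mu$ is at least $1/2$, so $\bE N_k^2\le3\mu^2$. With $a=1/s$, H\"older's inequality gives $\mu^{2-a}\le\bE N_k^a\,(\bE N_k^2)^{1-a}$. Hence $\bE N_k^a\ge3^{a-1}\mu^a\ge\frac13(np_k)^a$, and
\begin{equation}
\label{value}
\Delta^{1/s}\Psi(\mathbf 1)\ge\tfrac13Kn^{1/s}.
\end{equation}
Now use \eqref{eval}.
\end{proof}

\subsection{Two tools}

The first tool estimates the sum of an array in $W$.

\begin{lem}
\label{ros}
For every array, $\|\sum_iz_i\|_W\le C\|z\|_B+C\big(\sum_{i,k}\ga_{ik}^s\big)^{1/s}$.
\end{lem}

\begin{proof}
Fix $k$ and write $p=p_k$, $b_i=b_{ik}$, $a_i(J)=|z_i(k,J)|_r$. Thus $\bE_ka_i^r=pb_i^r$ and $\ga_{ik}^s=pb_i^s$. It is enough to prove
$$
\Big(\bE_k\Big(\sum_ia_i\Big)^s\Big)^{1/s}\le C\Big[p\sum_ib_i+\Big(p\sum_ib_i^s\Big)^{1/s}\Big].
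$$
We may assume that the bracket equals $1$, and discard the indices with $b_i=0$. Put
$$
m_i=\max(b_i,b_i^s),\qquad d_i=b_im_i^{-1/r},\qquad \frac1u=\frac1s-\frac1r .
$$
Then $p\sum_im_i\le2$ and $u>r'$. If $b_i\le1$, then $d_i\le1$ and $d_i^{r'}=m_i$. If $b_i>1$, then $d_i>1$ and $d_i^u=m_i$. In both cases $\max(d_i^{r'},d_i^u)\le m_i$. By H\"older's inequality, first in $i$ and then in $J$,
$$
\Big(\bE_k\Big(\sum_ia_i\Big)^s\Big)^{1/s}\le
\Big(\bE_k\sum_i\frac{a_i^r}{d_i^r}\Big)^{1/r}\Big(\bE_k\Big(\sum_{i\in J}d_i^{r'}\Big)^{u/r'}\Big)^{1/u}.
$$
The first expectation on the right is $p\sum_im_i\le2$. For the second we use Rosenthal's inequality \cite{Ro}: independent $Y_i\ge0$ satisfy
$$
\bE\Big(\sum_iY_i\Big)^\nu\le C_\nu\Big(\Big(\sum_i\bE Y_i\Big)^\nu+\sum_i\bE Y_i^\nu\Big),\qquad\nu\ge1 .
$$
For $Y_i=d_i^{r'}\mathbf 1_{\{i\in J\}}$ and $\nu=u/r'$, both sums on the right are at most $2$.
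\end{proof}

The second tool distributes the edges of a cube among its vertices.

\begin{lem}
\label{orient}
Let $\omega\ge0$ be a function on the edges of a cube $\{-1,1\}^J$. One can choose an end $v(e)$ of each edge $e$ in such a way that the function $x\mapsto\sum_{e:\,v(e)=x}\omega(e)$ has $\ell^q$ norm at most $C\big(\sum_e\omega(e)^r\big)^{1/r}$.
\end{lem}

\begin{proof}
A non-empty subgraph of a cube with all degrees at least $d$ has at least $2^d$ vertices. This follows by induction, after splitting the subgraph along the direction of one of its edges. So a subgraph formed by at most $m$ edges and their ends has a vertex of degree at most $\log_2(2m)$. Assign to this vertex all its edges, remove them, and repeat. In this way any $m$ edges are assigned so that no vertex gets more than $\log_2(2m)$ of them.

Assume $\sum_e\omega(e)^r=1$. For $l\ge0$ there are at most $2^{r(l+1)}$ edges with $2^{-l-1}<\omega(e)\le2^{-l}$. Assign these edges as above. Their contribution has $\ell^q$ norm at most
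$$
\big(1+r(l+1)\big)\,2^{-l}\,2^{r(l+1)/q}.
$$
The sum over $l$ converges because $r<q$. Edges of weight zero are assigned arbitrarily.
\end{proof}

\subsection{Large, critical and small pairs}
\label{pairs}

Let $\zeta$ be an array with $\|\zeta\|_A\le1$. Relative to $\zeta$, we call a pair $(i,k)$
\begin{itemize}
\item \emph{large} if $\ga_i(\zeta)>R\theta_k$;
\item \emph{critical} if $\theta_k/R<\ga_i(\zeta)\le R\theta_k$;
\item \emph{small} if $\ga_i(\zeta)\le\theta_k/R$.
\end{itemize}
Any array $z$ splits as $z^{\rm la}+z^{\rm cr}+z^{\rm sm}$, by putting each piece $z_i(k,\cdot)$ into the part named by the pair $(i,k)$. Summing a geometric series and using \eqref{par}, we get
\begin{equation}
\label{large}
\|\zeta^{\rm la}\|_B\le\sum_i\ga_i(\zeta)\sum_{k:\ \theta_k<\ga_i(\zeta)/R}\theta_k^{s-1}
\le2R^{1-s}\sum_i\ga_i(\zeta)^s\le\frac2{\log n}.
\end{equation}
The intervals $(\theta_k/R,R\theta_k]$ are disjoint, so each $i$ belongs to at most one critical pair. Hence, for every array $z$,
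\begin{equation}
\label{critical}
\sum_{(i,k)\text{ critical}}\ga_{ik}(z)^s\le\|z\|_A^s .
\end{equation}
Finally,
\begin{equation}
\label{small}
b_{ik}(\zeta)\le1/R\qquad\text{if $(i,k)$ is small.}
\end{equation}

\subsection{UMD and co-type}

The next lemma says that the weight of $B$ in the definition of $L$ can be multiplied by $\log n$ at a bounded cost. This will absorb the loss in \eqref{betaB}.

\begin{lem}
\label{slack}
Every $y\in L$ can be written as $w+\sum_iz_i$ with
$$
\|w\|_W+\|z\|_A+(\log n)\|z\|_B\le C\|y\|_L .
$$
\end{lem}

\begin{proof}
It is enough to consider $y=\sum_i\zeta_i$ with $\|\zeta\|_A\le1$ and $\|\zeta\|_B\le1$. Take $z=\zeta^{\rm la}$ and $w=\sum_i(\zeta_i^{\rm cr}+\zeta_i^{\rm sm})$. The bound for $z$ follows from \eqref{large}. For a small pair, \eqref{small} gives $\ga_{ik}^s=p_kb_{ik}^s\le p_kb_{ik}$. Together with \eqref{critical}, this shows that the sum of $\ga_{ik}(\zeta)^s$ over critical and small pairs is at most $2$. Lemma \ref{ros} gives $\|w\|_W\le C$.
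\end{proof}

\begin{lem}
\label{umd}
The UMD constants of $L$ and $Z$, and the co-type $q$ constant of $Z$, are at most $C$.
\end{lem}

\begin{proof}
Let $F$ be an $L$-valued function on a finite probability space. Decompose each value of $F$ by Lemma \ref{slack}, so that $F=w+\sum_iz_i$ with random $w$ and $z$. Let $T$ be a martingale transform by signs, or the Rademacher projection. On every $L^2(E)$ its norm is at most $2\beta_2(E)$, see (U2). By \eqref{betaB},
\begin{equation}
\label{T}
\|Tw\|_{L^2(W)}+\|Tz\|_{L^2(A)}+\|Tz\|_{L^2(B)}\le C\|F\|_{L^2(L)}.
\end{equation}
Since $TF=Tw+\sum_i(Tz)_i$, we get $\beta_2(L)\le C$. The same bound holds for the quotient $Z$.

Now let $\Phi_1,\dots,\Phi_m\in Z$. For each $\delta$ choose $F(\delta)\in L$ of minimal norm with $\pi F(\delta)=\sum_j\delta_j\Phi_j$. Let $T$ be the Rademacher projection, and write $Tw=\sum_j\delta_jw^j$, $Tz=\sum_j\delta_jz^j$. Then $\Phi_j=\pi(w^j+\sum_iz_i^j)$. As $W,A,B$ have co-type $q$, inequality \eqref{T} yields
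$$
\Big(\sum_j\|\Phi_j\|_Z^q\Big)^{1/q}\le C\|F\|_{L^2(L)}=C\Big(\bE\Big\|\sum_j\delta_j\Phi_j\Big\|_Z^2\Big)^{1/2}. \qedhere
$$
\end{proof}

\subsection{Type}

This is the step that needs the quotient. Modulo $\ker\pi$, a function $z_i(k,J)$ that does not depend on $x_i$ can be moved from $J$ to the much more probable set $J\setminus\{i\}$. This will let us move mass from one end of an edge to the other, at a cost controlled by $B$.

\begin{lem}
\label{type}
The type $s$ constant of $Z$ is at most $C$.
\end{lem}

\begin{proof}
Let $\sum_j\|\Phi_j\|_Z^s\le1$. By Kahane's inequality it is enough to show that $\bE\|\sum_j\delta_j\Phi_j\|_Z\le C$. Choose decompositions
$$
\Phi_j=\pi\Big(w^j+\sum_iz_i^j\Big),\qquad\|w^j\|_W+\|z^j\|_A+\|z^j\|_B=\|\Phi_j\|_Z .
$$
Define an array $\zeta$ pointwise by $\zeta_i=(\sum_j|z_i^j|^s)^{1/s}$. As $r,q\ge s$, Minkowski's inequality gives $\|\zeta\|_A^s\le\sum_j\|z^j\|_A^s\le1$. We split all the arrays $z^j$ relative to this one array $\zeta$.

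\smallskip
\emph{Large pairs.} The space $A$ has type $s$, so $\bE\|\sum_j\delta_jz^{j,\rm la}\|_A\le C$. Khintchine's inequality in $L^r$ and $s\le2$ give $\bE\ga_{ik}(\sum_j\delta_jz^j)\le C\ga_{ik}(\zeta)$. By \eqref{large},
$$
\bE\Big\|\sum_j\delta_jz^{j,\rm la}\Big\|_B\le C\|\zeta^{\rm la}\|_B\le C .
$$
All remaining terms will be estimated in $W$.

\smallskip
\emph{Critical pairs.} Lemma \ref{ros} and \eqref{critical} give $\|w^j+\sum_iz_i^{j,\rm cr}\|_W\le C\|\Phi_j\|_Z$. Since $W$ has type $s$, the Rademacher sum of these vectors has expected norm at most $C$.

\smallskip
\emph{Small pairs.} Fix $(k,J)$. If $i\in J$ and $(i,k)$ is small, give the edge $e=\{x,x^i\}$ of $\{-1,1\}^J$ the weight
$$
\omega(e)=\zeta_i(k,J,x)+\zeta_i(k,J,x^i).
$$
Give all other edges weight zero. Choose the ends $v(e)$ by Lemma \ref{orient}. They do not depend on $j$ or on $\delta$.

Let $g_i^j(k,J)$ be the function that takes, at both ends of $e=\{x,x^i\}$, the value of $z_i^{j,\rm sm}(k,J)$ at the end different from $v(e)$. For $i\notin J$ put $g_i^j(k,J)=0$. Define $u_i^j$ by
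$$
z_i^{j,\rm sm}=g_i^j+u_i^j .
$$
Then $g_i^j(k,J)$ does not depend on $x_i$, and $u_i^j(k,J,x)=0$ unless $x=v(\{x,x^i\})$.

First we move $g_i^j$. For $I\not\ni i$ regard $g_i^j(k,I\cup\{i\})$ as a function on $\{-1,1\}^I$, and put
$$
\hat g_i^j(k,I)=\frac{p_k}{1-p_k}\,g_i^j(k,I\cup\{i\}).
$$
For $I\ni i$ put $\hat g_i^j(k,I)=0$. If $i\notin I$, then $\bP_k(J=I\cup\{i\})=\frac{p_k}{1-p_k}\bP_k(J=I)$. Therefore $\pi\hat g_i^j=\pi g_i^j$. For such $I$ we also have
$$
|\hat g_i^j(k,I)|_q\le2p_k|z_i^j(k,I\cup\{i\})|_r,\qquad
\bP_k(J=I)\le\bP_k(J=I\cup\{i\}\,|\,i\in J).
$$
Hence $(\bE_k|\hat g_i^j(k,J)|_q^s)^{1/s}\le2p_kb_{ik}(z^j)$, and the triangle inequality gives
$$
\Big\|\sum_i\hat g_i^j\Big\|_W\le2\|z^j\|_B\le2\|\Phi_j\|_Z .
$$
By the type of $W$, we obtain $\bE\|\sum_j\delta_j\sum_i\hat g_i^j\|_W\le C$.

It remains to treat $u^j:=\sum_iu_i^j$. By Minkowski's inequality,
$$
\Big(\sum_j|u^j(k,J,x)|^2\Big)^{1/2}\le\sum_i\Big(\sum_j|u_i^j(k,J,x)|^s\Big)^{1/s}\le\sum_{e:\,v(e)=x}\omega(e).
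$$
Khintchine's inequality in $\ell^q$ and Lemma \ref{orient} now imply
$$
\bE_\delta\Big|\sum_j\delta_ju^j(k,J)\Big|_q^s\le C\Big(\sum_{i:\,(i,k)\text{ small}}|\zeta_i(k,J)|_r^r\Big)^{s/r}.
$$
By \eqref{small}, the $\bE_k$-expectation of the sum on the right is
$$
\sum_{i:\,(i,k)\text{ small}}p_kb_{ik}(\zeta)^r\le R^{s-r}\sum_i\ga_{ik}(\zeta)^s\le R^{s-r}.
$$
Use Jensen's inequality, sum over $k$, and recall \eqref{par}:
$$
\bE\Big\|\sum_j\delta_ju^j\Big\|_W^s\le CKR^{-s(r-s)/r}\le C .
$$

We have written
$$
\Phi_j=\pi\Big(w^j+\sum_iz_i^{j,\rm cr}+\sum_i\hat g_i^j+u^j+\sum_iz_i^{j,\rm la}\Big).
$$
The Rademacher sums of the first four terms are bounded in $W$, and that of the array $z^{j,\rm la}$ is bounded in $A$ and in $B$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $X$ be the $\ell^2$-sum of the spaces $Z_n$ over all large $n$. By Lemmas \ref{umd} and \ref{type}, and since $s\le2\le q$, it is UMD and has type $s$ and co-type $q$. It is a quotient of the $\ell^2$-sum of the $L_n$, which is a UMD lattice. Define $f:\Om_n\to Z_n\subset X$ by
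$$
f(\eps)(\eta)=\frac{\Psi(\eps\eta)}{2K^{1/q}}.
$$
The operators $D_i$ and $\Delta^{1/s}$ commute with translations, and translations are isometries of $Z_n$. By Lemma \ref{function}, at every point
$$
\|D_if(\eps)\|\le1,\qquad\|\Delta^{1/s}f(\eps)\|\ge\tfrac16\,n^{1/s}K^{1/s-1/q}.
$$
The lower bound for $K$ in \eqref{par} finishes the proof. \qed

\subsection{Spaces close to Hilbert space. Proof of Corollary \ref{cor}}

Take $s=2$, $q=4$. Let $\mathcal H_n$ be the space of functions on $\Om_n$ with the quotient, under $\pi$, of the Hilbert norm $(\sum_k\bE_k|y(k,J)|_2^2)^{1/2}$. This norm is translation invariant. The proof of Lemma \ref{function} shows that $\|D_i\Psi\|_{\mathcal H_n}\le\sqrt K$ and $|\Phi(\mathbf 1)|\le\sqrt K\|\Phi\|_{\mathcal H_n}$.

Complexify both spaces and form the complex interpolation space
$$
Y_n=[\mathcal H_n,Z_n]_\vartheta,\qquad\vartheta=(\log K)^{-1/2}.
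$$
We regard it as a real space. Translations are isometries of $Y_n$. Its UMD constant in $L^2$ and its type $2$ constant are at most $C^\vartheta$, which tends to $1$. As an interpolation space with a Hilbert space, it has co-type $2/(1-\vartheta)$ with a uniform constant. By interpolation, Lemma \ref{function} and \eqref{eval},
$$
\|D_i\Psi\|_{Y_n}\le CK^{1/2-\vartheta/4},\qquad|\Phi(\mathbf 1)|\le C\sqrt K\|\Phi\|_{Y_n}.
$$
By \eqref{value}, $\|\Delta^{1/2}\Psi\|_{Y_n}\ge c\sqrt{Kn}$.

Let $X$ be the $\ell^2$-sum of the $Y_n$ over $n\ge n_0(\sigma)$. It has the required UMD and type constants. It has every co-type $q>2$, because $\vartheta\to0$ and each $Y_n$ is finite dimensional. Since $K^{\vartheta/4}\to\infty$, the functions $f(\eps)=\Psi(\eps\,\cdot)$ violate the inequality in (a). By type $2$ and Kahane's inequality, \eqref{R} would imply that inequality.

For (b), notice that
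$$
\bE\langle\Delta^{1/2}f,g\rangle=\sum_i\bE\langle D_if,D_i\Delta^{-1/2}g\rangle,\qquad g:\Om_n\to X^* .
$$
So the estimate in (b) would imply \eqref{E} for $X$ with $s=2$, contradicting (a). \qed

\section{Open problems}

Theorems \ref{main} and \ref{upper} give the same power of $\log n$, but they differ by a power of $\log\log n$. We have not closed this gap. It comes from the ratio $R^2$ between consecutive scales $\theta_k$. Is $(\log n)^{1/s-1/q}$ the exact worst growth?

For $s=2$, Theorem \ref{lattice} describes the lattices of functions that satisfy \eqref{E}. Which Banach spaces satisfy it? By Theorem \ref{main}, the answer cannot be type $2$ together with a property that all UMD lattices have and that passes to quotients.

For $s<2$ we do not know whether \eqref{E} imposes any condition of martingale nature on $X$.

\end{document}
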